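\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sd}{\mathbb S^d}

\title{Error Analysis of Distributed Kernel Interpolation on Spheres\\
via the Poisson Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Sun and Wang bounded the mean square error of distributed kernel
interpolation, a method that fits noisy spherical data by averaging
interpolants built on quasi-uniform blocks. Their proof uses positive
quadrature rules, integral operator estimates and a concentration inequality.
In this paper, we give a short, self-contained proof from the closed formula
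for the Poisson kernel. It covers the whole parameter range of their theorem,
including targets outside the native space, and needs only a variance bound on
the centered noise. We also correct a misprinted exponent in the fitting error
and lower the exponent in the sampling error. For a kernel and a target of
smoothness $\gamma$, $N$ samples on $\Sd$ and a suitable number of blocks, the
squared $L^2$ rate improves from $N^{-2\gamma/(6\gamma+d+2)}$ to
$N^{-2\gamma/(2\gamma+d)}$.
\end{abstract}

\section{Introduction}

Measurements in geophysics and planetary science are often taken at scattered
sites on a sphere, and they are seldom exact. Let $\Sd$ be the unit sphere of
$\mathbb R^{d+1}$. We consider data $D=\{(x_i,y_i)\}_{i=1}^{|D|}$ with fixed,
distinct sites $x_i\in\Sd$ and values
\begin{equation}\label{model}
  y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,|D|,
\end{equation}
where $f^*$ is unknown and $\varepsilon_i$ is noise. Given a positive definite
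kernel $\phi$ with native space $\mathcal N_\phi$, kernel interpolation (KI)
returns
\begin{equation}\label{KI}
  f_D:=\arg\min\bigl\{\|g\|_\phi:\ g\in\mathcal N_\phi,\
  g(x_i)=y_i\text{ for all }i\bigr\}.
\end{equation}

For exact data, Narcowich et al.\ \cite{NSWW} established Sobolev error
estimates for KI, even when $f^*\notin\mathcal N_\phi$. For noisy data KI
reproduces the noise, and by Schaback's uncertainty relation \cite{Schaback}
its accuracy comes with an ill-conditioned kernel matrix. The usual remedies
are Tikhonov regularization \cite{HSW,FLZ} and other spectral filters
\cite{LWWL,Lin}. Lin, Sun and Wang \cite{LSW} proposed distributed kernel
interpolation (DKI) instead, which interpolates on blocks of $D$ and averages
the results. Their main result \cite[Theorem~3.2]{LSW} bounds the mean square
error of DKI. Its proof develops quadrature estimates for products of
functions, converts them into bounds for integral operators, and combines these
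with a concentration inequality and an eigenvalue bound from \cite{NSW}.

The essential task is to estimate the error of a single interpolant. On
Euclidean domains, De Marchi and Schaback \cite{DS} proved that KI is stable in
$L^2$ by using bump functions and a sampling inequality; see also \cite{EVH}.
Wynne et al.\ \cite{WBG} treated corrupted data and rough targets together in
that setting. One could therefore analyze DKI by adapting \cite{DS} to the
sphere and quoting the sampling inequality of \cite{HSW} and the error estimate
of \cite{NSWW}. This would leave the work inside the quoted theorems. The
estimate of \cite{NSWW}, for instance, requires polynomials that interpolate a
function and at the same time approximate it nearly optimally.

This paper gives a proof that needs none of these results. Besides elementary
facts about Hilbert spaces and spherical harmonics, it uses only the formula
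for the Poisson kernel. That formula yields two short lemmas comparing discrete
and continuous norms. One splitting into low and high frequencies then handles
the noise, the rough targets and all the Sobolev norms at once. The argument
involves no quadrature rule, local chart, interpolation space or operator
perturbation, and it makes no smallness assumption on the mesh norm.

Section~\ref{sec:KI} fixes the notation and states the estimate for one
interpolant. Section~\ref{sec:DKI} states the theorem on DKI and compares it
with \cite{LSW}. Section~\ref{sec:tools} contains the two lemmas, and
Section~\ref{sec:proofs} completes the proofs.

\section{Kernel Interpolation of Perturbed Data on Spheres}\label{sec:KI}

Let $\omega$ be the rotation invariant probability measure on $\Sd$, and let
$\|\cdot\|$ be the norm of $L^2(\Sd,\omega)$. Denote by $g_k$ the projection of
$g$ onto the space $\mathbb H_k^d$ of spherical harmonics of degree $k$, and by
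$Z_k(x,z)$ the kernel of this projection. Then
$|Z_k(x,z)|\le Z_k(x,x)=\dim\mathbb H_k^d$; see \cite[Chapter~5]{ABR}. A series
$\phi(x\cdot z)=\sum_k\hat\phi_kZ_k(x,z)$ with positive coefficients, possibly
a distribution, has a native space $\mathcal N_\phi$ with norm
\[
  \|g\|_\phi^2:=\sum_{k\ge0}\hat\phi_k^{-1}\|g_k\|^2 .
\]
The coefficients $(1+k)^{-2s}$ give the Sobolev space $H^s$. If the series
converges for $x=z$, then $\mathcal N_\phi$ consists of continuous functions
and has reproducing kernel $\phi$. In that case the matrix
$\Phi=(\phi(x_i\cdot x_j))$ is positive definite, the minimizer \eqref{KI} is
linear in $\mathbf y=(y_i)$, and
\begin{equation}\label{minnorm}
  \|f_D\|_\phi^2=\mathbf y^T\Phi^{-1}\mathbf y .
\end{equation}

As in \cite{LSW}, two more kernels $\varphi$ and $\psi$ measure the target and
the error. We assume throughout that
\begin{equation}\label{kernels}
  \hat\phi_k\sim(1+k)^{-2\gamma},\quad
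  \hat\varphi_k\sim\hat\phi_k^{\alpha},\quad
  \hat\psi_k\sim\hat\phi_k^{\beta},\qquad
  0\le\beta\le\alpha\le1,\quad \alpha\gamma>d/2 .
\end{equation}
Thus $\mathcal N_\phi=H^\gamma$, $\mathcal N_\varphi=H^{\alpha\gamma}$ and
$\mathcal N_\psi=H^{\beta\gamma}$, with equivalent norms.

For $\Lambda=\{x_1,\dots,x_n\}\subset\Sd$, the mesh norm and the separation
radius are
\[
  h_\Lambda:=\max_{x\in\Sd}\min_i\operatorname{dist}(x,x_i),\qquad
  q_\Lambda:=\tfrac12\min_{i\ne j}\operatorname{dist}(x_i,x_j),
\]
where the distance is geodesic and $q_\Lambda:=\pi$ if $n=1$. The set is
$\tau$-quasi-uniform if $h_\Lambda\le\tau q_\Lambda$. We put
$\|\mathbf y\|_\Lambda^2:=\frac1n\sum_iy_i^2$ for a vector and
$\|g\|_\Lambda^2:=\frac1n\sum_ig(x_i)^2$ for a function. The notation
$A\lesssim B$ means $A\le CB$, where $C$ depends only on
$\alpha,\beta,\gamma,\tau,d$ and the fixed constants in \eqref{kernels}. We
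write $A\sim B$ if $A\lesssim B\lesssim A$.

The following deterministic estimate is the core of the paper. Its case
$\varepsilon=0$ is due to Narcowich et al.\ \cite[Theorem~5.5]{NSWW}, and will
be proved again along with the rest.

\begin{proposition}\label{prop:KI}
Let the set $\Lambda$ of sites of $D$ be $\tau$-quasi-uniform. For every
$f^*\in\mathcal N_\varphi$ and every vector $\varepsilon=(\varepsilon_i)$ in
\eqref{model},
\[
  \|f_D-f^*\|_\psi\lesssim
  |D|^{-(\alpha-\beta)\gamma/d}\,\|f^*\|_\varphi
  +|D|^{\beta\gamma/d}\,\|\varepsilon\|_\Lambda .
\]
\end{proposition}

\section{Distributed Kernel Interpolation}\label{sec:DKI}

The method of \cite{LSW} has three steps.
\begin{itemize}
\item \emph{Step 1. Splitting.} Fix a partition of $D$ into blocks
$D_1,\dots,D_m$, each having a $\tau$-quasi-uniform set of sites.
\item \emph{Step 2. Interpolation.} Compute the interpolant $f_{D_j}$ of each
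block by \eqref{KI}.
\item \emph{Step 3. Averaging.} Return
$\overline f_D:=\sum_{j=1}^m\frac{|D_j|}{|D|}f_{D_j}$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume \eqref{kernels}, and let $1\le m\le|D|$ and
$f^*\in\mathcal N_\varphi$. If the $\varepsilon_i$ are independent with
$\mathbf E[\varepsilon_i]=0$ and $\mathbf E[\varepsilon_i^2]\le M^2$, then
\begin{equation}\label{main}
  \mathbf E\bigl[\|\overline f_D-f^*\|_\psi^2\bigr]\lesssim
  \frac{\|f^*\|_\varphi^2}{|D|}\sum_{j=1}^m
     |D_j|^{1+\frac{(2\beta-2\alpha)\gamma}{d}}
  +\frac{M^2}{|D|^2}\sum_{j=1}^m|D_j|^{\frac{2\gamma\beta+2d}{d}} .
\end{equation}
\end{theorem}

The first term is the fitting error and the second is the sampling error.
Theorem~3.2 of \cite{LSW} assumes $|\varepsilon_i|\le M$ and has the exponent
$(4\gamma+2\gamma\beta+2+2d)/d$ in the sampling error. Each of its summands is
thus larger than ours by the factor $|D_j|^{(4\gamma+2)/d}$. The fitting errors
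agree once a misprint is corrected.

\begin{remark}\label{rem:misprint}
The arXiv version of \cite{LSW} prints the first exponent as
$\frac{1+(2\beta-2\alpha)\gamma}{d}$. This equals ours when $d=1$. When
$d\ge2$, the printed bound is false. To see this, take $m=1$ and
$\varepsilon=0$, and let $M\to0$. The spherical polynomials of degree at most
$L$ form a space of dimension $\sim(1+L)^d$. Hence some polynomial $f^*\ne0$ of
degree $\lesssim|D|^{1/d}$ vanishes at all sites. For this target
$\overline f_D=0$, and comparing the weights in the two norms gives
\[
  \|\overline f_D-f^*\|_\psi^2=\|f^*\|_\psi^2\gtrsim
  |D|^{(2\beta-2\alpha)\gamma/d}\|f^*\|_\varphi^2 .
\]
The printed bound would force $1\lesssim|D|^{1/d-1}$. This is impossible,
because maximal separated sets provide arbitrarily large $2$-quasi-uniform
sets. The same example shows that the first exponent in \eqref{main} cannot be
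lowered. It is also the exponent that \cite{LSW} uses: the proof there ends
with the weights $|D_j|/|D|$, and \cite[Corollary~3.4]{LSW} balances the two
errors under exactly this reading.
\end{remark}

Substituting blocks of comparable size into \eqref{main} gives the following
rates.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $m\sim|D|^\nu$
and $|D_j|\sim|D|^{1-\nu}$ for all $j$, where $0<\nu<1$. Then
\[
  \mathbf E\bigl[\|\overline f_D-f^*\|_\psi^2\bigr]\lesssim
  |D|^{-2(1-\nu)(\alpha-\beta)\gamma/d}\|f^*\|_\varphi^2
  +M^2|D|^{-\nu+2(1-\nu)\beta\gamma/d}.
\]
For $\nu=\frac{2\alpha\gamma}{2\alpha\gamma+d}$, the right side equals
$|D|^{-\frac{2(\alpha-\beta)\gamma}{2\alpha\gamma+d}}
\bigl(\|f^*\|_\varphi^2+M^2\bigr)$.
\end{corollary}

Let $\alpha=1$ and $\beta=0$. The choice $\nu=\frac{6\gamma+2}{6\gamma+d+2}$
recovers the rate $|D|^{-2\gamma/(6\gamma+d+2)}$ of
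\cite[Corollary~3.4]{LSW}. The choice $\nu=\frac{2\gamma}{2\gamma+d}$ gives
$|D|^{-2\gamma/(2\gamma+d)}$, which is the rate of the regularized methods in
\cite{FLZ,LWWL,Lin}.

\section{Norm Comparisons via the Poisson Kernel}\label{sec:tools}

In this section we fix a $\tau$-quasi-uniform set $\Lambda=\{x_1,\dots,x_n\}$
and compare $\|\cdot\|_\Lambda$ with the rescaled Sobolev norms
\[
  [g]_s:=h^s\|g\|_{H^s}
  =\Bigl(\sum_{k\ge0}\bigl(h(1+k)\bigr)^{2s}\|g_k\|^2\Bigr)^{1/2},
  \qquad h:=n^{-1/d}\le1 .
\]
A cap of radius $\rho\le\pi$ has measure $\sim\rho^d$. The open caps of radius
$q_\Lambda$ about the sites are disjoint, and the closed caps of radius
$h_\Lambda$ cover $\Sd$. So
$q_\Lambda\lesssim h\lesssim h_\Lambda\le\tau q_\Lambda$, and these three
lengths are comparable. Disjointness also shows that $\lesssim2^{ld}$ sites lie
within distance $2^{l+1}q_\Lambda$ of $x_i$. Since the Euclidean distance
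$|x-z|$ is comparable to the geodesic one, we obtain
\begin{equation}\label{packing}
  \sum_{j\ne i}|x_i-x_j|^{-d-1}\lesssim
  \sum_{l\ge1}2^{ld}(2^lq_\Lambda)^{-d-1}\lesssim h^{-d-1}.
\end{equation}

Our tool is the classical expansion of the Poisson kernel
\cite[Chapter~5]{ABR}: for $x,z\in\Sd$ and $t>0$,
\begin{equation}\label{poisson}
  P_t(x,z):=\sum_{k\ge0}e^{-tk}Z_k(x,z)=\frac{1-r^2}{|rx-z|^{d+1}},
  \qquad r=e^{-t}.
\end{equation}
Here $|rx-z|\ge1-r$, so $|x-z|\le(1-r)+|rx-z|\le2|rx-z|$. As
$1-r\sim\min\{1,t\}$, it follows that
\begin{equation}\label{poisson-bounds}
  P_t(x,x)\sim1+t^{-d},\qquad
  0<P_t(x,z)\lesssim t\,|x-z|^{-d-1}\quad(x\ne z).
\end{equation}

\subsection{Restriction and extension}

The first lemma comes from a diagonally dominant auxiliary kernel matrix, a
device familiar from the stability estimates in \cite{NW,NSW}. Sobolev kernels
scaled to the mesh size were used on spheres in \cite{LGSW}. We write such a
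kernel as an average of Poisson kernels, which makes its decay evident.

\begin{lemma}\label{lem:trace}
Let $s>d/2$. The following hold with constants depending only on $s,\tau,d$.
\begin{enumerate}
\item[\rm(i)] Every $g\in H^s$ satisfies $\|g\|_\Lambda\lesssim[g]_0+[g]_s$.
\item[\rm(ii)] For every $\mathbf y\in\mathbb R^n$ there is $v\in H^s$ with
$v(x_i)=y_i$ for all $i$ and $[v]_s\lesssim\|\mathbf y\|_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\theta h$, with $0<\theta\le1$ to be chosen, and put
\[
  G(x,z):=\sum_{k\ge0}(1+\delta k)^{-2s}Z_k(x,z)
  =\frac1{\Gamma(2s)}\int_0^\infty u^{2s-1}e^{-u}P_{\delta u}(x,z)\,du .
\]
For $x=z$, termwise integration is allowed by positivity, and the integral is
finite by \eqref{poisson-bounds} because $2s>d$. This case dominates the case
$x\ne z$. Integrating \eqref{poisson-bounds} gives, uniformly in $\theta$,
\[
  G(x,x)\sim\delta^{-d},\qquad
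  0<G(x,z)\lesssim\delta\,|x-z|^{-d-1}\quad(x\ne z).
\]
By \eqref{packing}, the off-diagonal entries in any row of
$\mathbf G=(G(x_i,x_j))$ have sum
$\lesssim\delta h^{-d-1}=\theta^{d+1}\delta^{-d}$. Fix $\theta=\theta(s,\tau,d)$
so small that this sum is at most half the diagonal entry. By Gershgorin's
theorem, all eigenvalues of $\mathbf G$ are then $\sim\delta^{-d}\sim n$.

The native space of $G$ is $H^s$, and its norm is $\sim[g]_0+[g]_s$ because
$1+\delta k\sim1+h(1+k)$. Applying \eqref{minnorm} to $G$, we get
\[
  \min_{g\in H^s,\ g|_\Lambda=\mathbf y}\bigl([g]_0^2+[g]_s^2\bigr)
  \sim\mathbf y^T\mathbf G^{-1}\mathbf y\sim\|\mathbf y\|_\Lambda^2 .
\]
The lower bound gives (i) and the upper bound gives (ii).
\end{proof}

\subsection{Polynomials of low degree}

The second lemma is the lower Marcinkiewicz--Zygmund inequality of \cite{MNW}.
As in \cite{MNW,FHJU}, we compare the value of a polynomial at a point with its
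value at a nearby site. Harmonic extension was used for related norm
comparisons in \cite{MO}. With the Poisson kernel, the comparison reduces to
the triangle inequality.

\begin{lemma}\label{lem:MZ}
There is $\eta=\eta(\tau,d)\in(0,1]$ such that $\|p\|\lesssim\|p\|_\Lambda$ for
all spherical polynomials $p$ of degree at most $\eta/h$.
\end{lemma}

\begin{proof}
Let $Tx$ be the site nearest to $x$, with ties decided by the smallest index.
Put $t=h/\eta$ and $r=e^{-t}$. For all $x,z\in\Sd$,
\[
  \left|\frac{|r\,Tx-z|}{|rx-z|}-1\right|\le\frac{r\,h_\Lambda}{1-r}
  \le\frac{h_\Lambda}{t}\lesssim\eta .
\]
By \eqref{poisson}, we can therefore fix $\eta$ so that
$|P_t(Tx,z)-P_t(x,z)|\le\frac16P_t(x,z)$.

The integral operator with kernel $P_t$ is $P_tg=\sum_ke^{-tk}g_k$, a
contraction on $L^2$. Write $p=P_tw$ with $w=\sum_{k\le1/t}e^{tk}p_k$, so that
$\|w\|\le3\|p\|$. Then $|p\circ T-p|\le\frac16P_t|w|$ pointwise, and hence
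$\|p\circ T-p\|\le\frac12\|p\|$. Each cell $T^{-1}(x_i)$ lies in a cap of
radius $h_\Lambda$ and so has measure $\lesssim1/n$. Thus
$\|p\|\le2\|p\circ T\|\lesssim\|p\|_\Lambda$.
\end{proof}

\section{Proofs}\label{sec:proofs}

To prove Proposition~\ref{prop:KI}, we smooth the target and then repair its
values at the sites, an idea used for surface splines in \cite{BL}. Minimality
then controls the high frequencies of the error. The low frequencies are
controlled by Lemma~\ref{lem:MZ}, as in the analysis of least squares in
\cite{Gro}.

\begin{proof}[Proof of Proposition~\ref{prop:KI}]
Write $f=f^*$, $a=\alpha\gamma$ and $b=\beta\gamma$, and use the notation of
Section~\ref{sec:tools} with $n=|D|$. Split any function as
$g=g^\flat+g^\sharp$, where $g^\flat:=\sum_{k\le\eta/h}g_k$. The weight
$h(1+k)$ is at most $2$ for $k\le\eta/h$ and at least $\eta$ for $k>\eta/h$.
Hence
\begin{equation}\label{monotone}
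  [g^\flat]_{s'}\lesssim[g^\flat]_s\le[g]_s,\qquad
  [g^\sharp]_s\lesssim[g^\sharp]_{s'}\le[g]_{s'}
  \qquad(0\le s\le s'\le\gamma).
\end{equation}
Since $a>d/2$, Lemma~\ref{lem:trace}(i) and \eqref{monotone} give
\begin{equation}\label{tail}
  \|g^\sharp\|_\Lambda\lesssim[g^\sharp]_a\qquad(g\in H^a).
\end{equation}
Put $\xi:=f_D-f\in H^a$ and $R:=[f]_a+\|\varepsilon\|_\Lambda$. After
multiplication by $h^b$, the assertion reads $[\xi]_b\lesssim R$.

By Lemma~\ref{lem:trace}(ii) and \eqref{tail}, there is $v\in H^\gamma$ with
$v(x_i)=f^\sharp(x_i)+\varepsilon_i$ and $[v]_\gamma\lesssim R$. The function
$f^\flat+v\in H^\gamma$ interpolates the data, so
$\|f_D\|_\phi\le\|f^\flat+v\|_\phi$. By \eqref{kernels} and \eqref{monotone},
\[
  [f_D]_\gamma\lesssim[f^\flat]_\gamma+[v]_\gamma\lesssim R .
\]
For the high frequencies of the error, \eqref{monotone} now yields
\[
  [\xi^\sharp]_a\le[f_D^\sharp]_a+[f^\sharp]_a
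  \lesssim[f_D]_\gamma+[f]_a\lesssim R .
\]
For the low frequencies, note that $\xi^\flat(x_i)=\varepsilon_i-\xi^\sharp(x_i)$.
Lemma~\ref{lem:MZ} and \eqref{tail} yield
\[
  [\xi^\flat]_0\lesssim\|\xi^\flat\|_\Lambda
  \le\|\varepsilon\|_\Lambda+\|\xi^\sharp\|_\Lambda\lesssim R .
\]
Since $0\le b\le a$, we conclude from \eqref{monotone} that
$[\xi]_b\lesssim[\xi^\flat]_0+[\xi^\sharp]_a\lesssim R$.
\end{proof}

It remains to apply the usual bias--variance decomposition for averaged
estimators, as in \cite{ZDW,LWZ,LSW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By linearity, $f_{D_j}-f^*=B_j+V_j$, where $B_j$ is the error of interpolating
the exact values of $f^*$ on block $j$, and $V_j$ is the interpolant of the
noise on that block. Apply Proposition~\ref{prop:KI} once with zero noise and
once with zero target. This gives
\[
  \|B_j\|_\psi^2\lesssim|D_j|^{(2\beta-2\alpha)\gamma/d}\|f^*\|_\varphi^2,
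  \qquad
  \mathbf E\bigl[\|V_j\|_\psi^2\bigr]\lesssim M^2|D_j|^{2\beta\gamma/d}.
\]
The $B_j$ are deterministic, and the $V_j$ are independent with mean zero. With
$w_j=|D_j|/|D|$, we therefore have
\[
  \mathbf E\bigl[\|\overline f_D-f^*\|_\psi^2\bigr]
  =\Bigl\|\sum_{j=1}^mw_jB_j\Bigr\|_\psi^2
   +\sum_{j=1}^mw_j^2\,\mathbf E\bigl[\|V_j\|_\psi^2\bigr].
\]
By convexity, the first term is at most $\sum_jw_j\|B_j\|_\psi^2$. Inserting
the two bounds proves \eqref{main}.
\end{proof}

\end{document}
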